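\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\Gdr}{\widehat{G}_{\mathrm{DR}}}
\newcommand{\Gp}{\widehat{G}_{\mathrm{pool}}}
\newcommand{\Gc}{\widehat{G}_{\mathrm{cf}}}
\newcommand{\CR}{\Sigma_{\mathrm{CR}}}
\newcommand{\pf}{p_{\rightarrow}}
\newcommand{\pb}{p_{\leftarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
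\DeclareMathOperator{\tr}{tr}

\title{From Marginalized Importance Sampling to\\ Unbiased and Efficient Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly robust policy gradient (DR-PG) of \citet{huang} is unbiased, and it meets the Cram\'er--Rao bound if the MDP is a tree and the $Q$-function and its gradient are supplied exactly. Later estimators reach the bound in general MDPs, but they give up unbiasedness and need large-sample or coverage conditions. For on-policy data in finite episodic MDPs, we remove all of these restrictions at once. Averaging the eligibility traces of trajectories that meet in a state keeps DR-PG exactly unbiased and increases no convex risk, and we compute the resulting covariance for every batch size $n$. A cross-fitted version is also unbiased, uses no side information, and runs in linear time. With horizon $H$ and $K$ state--action pairs, its mean squared error exceeds the Cram\'er--Rao bound by at most a constant times
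\[
\frac{H^3}{n}\,\min\{1,K/n\}\,\min\{H,\log(e+n/K)\}.
\]
For every $n$ and every $K\ge 2H^2$, no estimator, biased or not, has a smaller worst-case excess, up to a universal constant.
\end{abstract}

\section{Introduction}

Policy gradient (PG) methods need an estimate of the gradient of the expected return. \citet{huang} observed that such estimates arise by differentiating off-policy evaluation (OPE) estimators. The doubly robust (DR) estimator gives DR-PG, which is unbiased whatever side information it receives. It attains the Cram\'er--Rao (CR) bound under two conditions: the side information is exact, and each state is reached by only one history.

When histories can merge, DR-PG misses the bound by a term of order $1/n$, where $n$ is the number of trajectories. \citet{kallus} and \citet{ni} close this gap for large $n$ by estimating the Markov structure. Their estimators are in general biased, and their guarantees are either asymptotic or require every state--action pair to be well covered. This leaves a question: \emph{can an exactly unbiased estimator approach the CR bound in every MDP, and how close can any estimator come with $n$ trajectories?}

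\paragraph{Summary of the Paper}
We answer both parts. Suppose the MDP has $H$ steps, $S$ states and $K$ state--action pairs, with rewards in $[0,1]$ and scores of norm at most one. Write $\CR/n$ for the CR bound, and put
\begin{equation}\label{eq:psi}
\psi_n(k)=\frac{H^3}{n}\min\Big\{1,\frac kn\Big\}L_n(k),
\qquad
L_n(k)=\min\Big\{H,\ \log\Big(e+\frac nk\Big)\Big\}.
\end{equation}
Our main result (Theorem~\ref{thm:upper}) is an estimator $\Gc$ that needs no side information and satisfies, for every MDP and every $n\ge1$,
\[
\E\,\Gc=\nabla J,
\qquad
\E\|\Gc-\nabla J\|^2\le \frac{\tr\CR}{n}+154\,\psi_n(K).
\]
The term $\psi_n(K)$ is optimal among all estimators, including its logarithm (Theorem~\ref{thm:lower}).

The estimator is built on \emph{pooled DR-PG}, which dominates DR-PG for every choice of side information (Theorem~\ref{thm:pool}) and has an exact covariance formula (Theorem~\ref{thm:var}). With exact side information its excess is $O(\psi_n(S))$, which is optimal among unbiased estimators. We also show why trajectories must be combined: among unbiased functions of a single trajectory, DR-PG is already optimal without any tree assumption (Theorem~\ref{thm:single}). Table~\ref{tab:main} compares the guarantees.

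\section{Related Work}

DR-PG comes from the DR estimator of \citet{jiang} and contains the trajectory-wise control variates of \citet{cheng}, which \citet{pan} recently restated in terms of advantages. All of these process each trajectory separately.

The closest results are those of \citet{kallus} and \citet{ni}. The former derive the efficient influence function and prove that their estimator, EOPPG, has the efficient limit law if four nuisance functions are learned fast enough. The latter prove a high-probability bound for their estimator, FPG, whose leading term is governed by $\CR$. For one-hot features, that bound needs $n\gtrsim H^2/\mu_{\min}$, and its squared remainder is at least of order $H^8/(\mu_{\min}n)^2$. Here $\mu_{\min}\le H/K$ is the smallest visitation probability of a state--action pair. Both papers also cover off-policy data and function approximation, which we do not. Neither gives an exactly unbiased efficient estimator or a lower bound on the excess over $\CR/n$. The recent lower bounds of \citet{cesani} concern a different task, policy optimization.

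Several of our ingredients are known. The OPE weights that we differentiate are those of \citet{xie}, who also propose using them inside DR; \citet{yin} give an efficient tabular variant. Their derivative is an empirical version of the recursion for the gradient of the log state distribution \citep{morimura,kallus,katdare}, and is related to expected eligibility traces \citep{hasselt}. \citet{grune} showed that, for value estimation in acyclic Markov reward processes, the empirical chain gives the minimum-variance unbiased estimator. Lemma~\ref{lem:rewire} applies the same Rao--Blackwell idea. Merging states across rollouts is also used for credit assignment in language agents \citep{zhu}. Cross-fitting is standard \citep{chern}. Our lower bounds use the covariance method for locally best unbiased estimation \citep{barankin}, second-order scores \citep{bhatt}, and unseen actions, whose effect on bandit OPE is studied by \citet{li}.

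\begin{table}[t]
\centering\small
\caption{On-policy gradient estimators in general finite MDPs. Optimality is in the worst case, up to a universal constant, for $S\ge2H^2$ and $K\ge 2H^2$ respectively.}
\label{tab:main}
\medskip
\begin{tabular}{llll}
\toprule
Estimator & Side information & Unbiased & Excess over the CR bound\\
\midrule
DR-PG & exact & yes & order $1/n$; zero on trees\\
EOPPG & learned & not in general & vanishes in the limit law\\
Plug-in (tabular FPG) & none & no & can be $\Omega(K\psi_n(K))$ for $n\ge K$\\
\midrule
$\Gp$ (new) & exact & yes & $\le2\psi_n(S)$; optimal if unbiased\\
$\Gc$ (new) & none & yes & $\le154\psi_n(K)$; optimal\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Markov Decision Processes (MDPs)}

An episode has steps $t=0,\dots,T$, and $H=T+1$. The states form disjoint finite layers $\cS_0=\{s_0\},\cS_1,\dots,\cS_T$, followed by a terminal state on which all value functions vanish. Each state has its own finite action set. There are $S$ nonterminal states and $K\ge S$ state--action pairs in total. Given $(s_t,a_t)$, the reward $r_t\in[0,1]$ and the next state $s_{t+1}\sim P(\cdot|s_t,a_t)$ are drawn independently. We absorb any discount factor into the rewards.

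The policy $\pi_\theta$ is known, positive, and differentiable in $\theta\in\mathbb R^d$. At the current parameter, its value functions are $V$ and $Q$, and $J=V(s_0)$. The data $\cD$ consist of $n$ independent trajectories drawn from $\pi_\theta$, indexed by a superscript $i$. We write $X_t=(s_t,a_t,r_t,s_{t+1})$, and $N(s)$ for the number of trajectories that visit $s$. Indices stand for omitted arguments, as in $V_t^i=V(s_t^i)$.

\subsection{Off-Policy Evaluation and Marginalized Importance Sampling}

For a target policy $\pi'$, let $\rho_t=\pi'(a_t|s_t)/\pi_\theta(a_t|s_t)$. Marginalized importance sampling (MIS) \citep{xie} gives each visited state the weight
\begin{equation}\label{eq:w}
w(s_0)=1,\qquad w(x)=\frac1{N(x)}\sum_{i:\,s_{t+1}^i=x}w(s_t^i)\rho_t^i\quad(x\in\cS_{t+1}),
\end{equation}
and estimates the return of $\pi'$ by $\frac1n\sum_{i,t}w_t^i\rho_t^ir_t^i$.

\subsection{Policy Gradient}

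Let $g_t=\nabla\log\pi_\theta(a_t|s_t)$ be the score and $z_t=\sum_{h<t}g_h$ the eligibility trace. We scale $\theta$ so that $\|g_t\|\le1$ in the Euclidean norm. Standard PG is $\sum_t(z_t+g_t)r_t$.

\emph{Side information} is a pair of fixed functions $\tQ(s,a)\in\mathbb R$ and $\nabla\tQ(s,a)\in\mathbb R^d$, which need not be related to each other. It is \emph{exact} if it equals $(Q,\nabla Q)$. With $\E_a$ denoting the average over $a\sim\pi_\theta(\cdot|s)$, set
\[
\tV=\E_a\tQ,\qquad \nabla\tV=\E_a[g\tQ+\nabla\tQ],\qquad
\tA=\tQ-\tV,\qquad \tB=g\tQ+\nabla\tQ-\nabla\tV .
\]
Let $A$ and $B$ be the exact versions of $\tA$ and $\tB$. All four have mean zero given the state. After exchanging the order of summation, the batch average of DR-PG \citep[Theorem 3]{huang} is
\begin{equation}\label{eq:dr}
\Gdr=\frac1n\sum_{i=1}^n\sum_{t=0}^T\Big\{(z_t^i+g_t^i)r_t^i-z_t^i\tA_t^i-\tB_t^i\Big\}.
\end{equation}
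It is unbiased, since it is standard PG minus terms of mean zero.

\subsection{Further Notations}

Write $u^{\otimes2}=uu^\top$. For $s\in\cS_t$ let $\mu(s)=\PP(s_t=s)$. Sums over states include only those with $\mu(s)>0$. Define
\begin{gather*}
m(s)=\E[z_t\mid s_t=s],\qquad C(s)=\Cov(z_t\mid s_t=s),\\
\delta_t=r_t+V_{t+1}-Q_t,\qquad
\eta_t=g_t\delta_t+\nabla V_{t+1}-\nabla Q_t,\qquad
\sigma^2(s)=\E[\delta_t^2\mid s_t=s].
\end{gather*}
Both $\delta_t$ and $\eta_t$ have mean zero given $(s_t,a_t)$. The CR bound for $n$ trajectories is $\CR/n$, where
\begin{equation}\label{eq:cr}
\CR=\sum_{t=0}^T\E\big[(m_t\delta_t+\eta_t)^{\otimes2}\big].
\end{equation}
The diagonal of $\CR$ is the bound for DAG MDPs in \citet[Appendix E]{huang}. The full matrix is the on-policy case of the efficiency bound of \citet{kallus}.

\section{Warm-up: Deriving Pooled PG from MIS}

Define the \emph{pooled trace} on visited states by
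\begin{equation}\label{eq:mh}
\mh(s_0)=0,\qquad
\mh(x)=\frac1{N(x)}\sum_{i:\,s_{t+1}^i=x}\big(\mh(s_t^i)+g_t^i\big)\quad(x\in\cS_{t+1}).
\end{equation}
Thus trajectories that meet in a state average their traces before moving on.

\begin{proposition}\label{prop:mis}
Let $\pi'=\pi_{\theta'}$. At $\theta'=\theta$ we have $w=1$ and $\nabla_{\theta'}w=\mh$, and the gradient of MIS is $\frac1n\sum_{i,t}(\mh_t^i+g_t^i)r_t^i$.
\end{proposition}

\begin{proof}
At $\theta'=\theta$ we have $\rho_t=1$ and $\nabla_{\theta'}\rho_t=g_t$. Hence $w=1$, and the product rule turns \eqref{eq:w} into \eqref{eq:mh}. One more use of the product rule gives the last claim.
\end{proof}

The pooled trace is computed from the same data as the rewards that it multiplies, and most states may be unvisited. The next lemma shows that neither fact causes bias.

\begin{lemma}[Rewiring]\label{lem:rewire}
Using additional randomness, one can construct from $\cD$ a batch $\cD'$ and vectors $\bar z_t^i$ such that:
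\begin{enumerate}
\item[(i)] $\cD'$ has the same law as $\cD$;
\item[(ii)] for each $t$, the $n$ pairs $(z_t,X_t)$ of $\cD'$ are a rearrangement of the pairs $(\bar z_t^i,X_t^i)$;
\item[(iii)] $\E[\bar z_t^i\mid\cD]=\mh_t^i$.
\end{enumerate}
Consequently, if $\varphi(z,X)$ is convex in $z$ and the expectations exist, then
\begin{equation}\label{eq:jensen}
\E\sum_{i=1}^n\varphi(\mh_t^i,X_t^i)\le n\,\E\,\varphi(z_t,X_t),
\end{equation}
with equality if $\varphi$ is affine in $z$.
\end{lemma}

\begin{proof}
Perform rounds $t=1,\dots,T$. In round $t$, cut each current trajectory into a prefix $(X_0,\dots,X_{t-1})$ and a suffix $(X_t,\dots,X_T)$. For each $s\in\cS_t$, reattach the prefixes ending in $s$ to the suffixes starting in $s$ by a fresh uniform permutation. The index $i$ stays with the suffix. Let $\cD'$ be the final batch.

Given $(s_t^i)_{i\le n}$, the Markov property makes all prefixes and suffixes independent, and prefixes ending in the same state are identically distributed. So each round preserves the law of the batch, which proves (i).

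Let $\bar z_0^i=0$, and let $\bar z_t^i$ be the time-$t$ trace of trajectory $i$ just after round $t$. At that point its step $t$ is still $X_t^i$. Later rounds move steps $0,\dots,t$ as one block, which proves (ii).

Round $t+1$ sets $\bar z_{t+1}^i=\bar z_t^j+g_t^j$, where $j$ is uniform among the indices with $s_{t+1}^j=s_{t+1}^i$. So the conditional means obey \eqref{eq:mh}, which proves (iii). Finally, apply Jensen's inequality given $\cD$, then (ii) and (i), to obtain \eqref{eq:jensen}.
\end{proof}

\section{A General Form of Pooled PG}

\subsection{Derivation of Pooled DR-PG}

Put $\tQ^{\theta'}=\tQ+(\theta'-\theta)^\top\nabla\tQ$ and $\tV^{\theta'}(s)=\sum_a\pi_{\theta'}(a|s)\tQ^{\theta'}(s,a)$. With the weights \eqref{eq:w}, the DR estimate of the return of $\pi_{\theta'}$ is
\begin{equation}\label{eq:mdr}
\frac1n\sum_{i,t}w_t^i\Big\{\rho_t^i\big(r_t^i-\tQ^{\theta'}(s_t^i,a_t^i)\big)+\tV^{\theta'}(s_t^i)\Big\}.
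\end{equation}

\begin{theorem}\label{thm:pool}
The gradient of \eqref{eq:mdr} at $\theta'=\theta$ is
\begin{equation}\label{eq:pool}
\Gp=\frac1n\sum_{i=1}^n\sum_{t=0}^T\Big\{(\mh_t^i+g_t^i)r_t^i-\mh_t^i\tA_t^i-\tB_t^i\Big\}.
\end{equation}
For every MDP, every $n$ and every choice of side information, $\E\,\Gp=\nabla J$. Moreover, $\E\,\varphi(\Gp)\le\E\,\varphi(\Gdr)$ for every convex $\varphi:\mathbb R^d\to\mathbb R$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:mis}, a summand of \eqref{eq:mdr} has gradient $\mh(r-\tA)+g(r-\tQ)-\nabla\tQ+\nabla\tV$. This is the summand of \eqref{eq:pool}.

The summands of \eqref{eq:dr} are affine in the trace. Parts (ii) and (iii) of Lemma~\ref{lem:rewire} therefore give
\[
\Gp(\cD)=\E\big[\Gdr(\cD')\mid\cD\big].
\]
Both remaining claims follow from part (i) and Jensen's inequality.
\end{proof}

\paragraph{Special case when histories do not merge}
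If $n=1$ or the MDP is a tree, then $\mh_t^i=z_t^i$ and $\Gp=\Gdr$.

\paragraph{Special cases of the side information}
Setting $\nabla\tQ=0$ gives a pooled form of the estimator of \citet{cheng}. If $\tQ$ also ignores the action, we get pooled PG with a state baseline. If $\tQ=0$ as well, we get the estimator of Proposition~\ref{prop:mis}. Each dominates its unpooled form.

\subsection{Variance Analysis}

The batch defines two random walks on the visited states. The forward walk repeatedly follows a uniformly chosen recorded transition out of its current state. The backward walk repeatedly reverses a uniformly chosen recorded transition into its current state. For $x\in\cS_h$ and $s\in\cS_t$ with $h\le t$, let $\pf(s|x)$ be the probability that the forward walk from $x$ visits $s$. Let $\pb(x|s)$ be the probability that the backward walk from $s$ visits $x$. Both are zero if either state is unvisited. Define also
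\begin{gather*}
\Lambda(x)=\Cov(m_{h-1}+g_{h-1}\mid s_h=x),\qquad
\widetilde\sigma^2(s)=\sigma^2(s)+\E[(A_t-\tA_t)^2\mid s_t=s],\\
\Sigma_{\mathrm{side}}=\sum_{t=0}^T\E\Big[\big(m_t(A_t-\tA_t)+B_t-\tB_t\big)^{\otimes2}\Big].
\end{gather*}

\begin{theorem}\label{thm:var}
For every MDP, every $n$ and every choice of side information,
\begin{align}
\Cov(\Gp)&=\frac{\CR+\Sigma_{\mathrm{side}}}{n}+\frac1{n^2}\sum_s\widetilde\sigma^2(s)\,D_n(s),\label{eq:varpool}\\
\Cov(\Gdr)&=\frac{\CR+\Sigma_{\mathrm{side}}}{n}+\frac1{n^2}\sum_s\widetilde\sigma^2(s)\,\E[N(s)]\,C(s),\label{eq:vardr}
\end{align}
where, for $s\in\cS_t$,
\begin{equation}\label{eq:D}
D_n(s)=\sum_{h=1}^t\sum_{x\in\cS_h}\E\big[\pf(s|x)\,\pb(x|s)\big]\,\Lambda(x)\ \preceq\ \PP\big(N(s)\ge1\big)\,C(s).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:var}.

\paragraph{Discussions}
DR-PG pays the trace covariance $C(s)$ on every visit to $s$. Pooled DR-PG pays it at most once per visited state. With exact side information we have $\Sigma_{\mathrm{side}}=0$, so $\Cov(\Gp)=\CR/n+O(n^{-2})$ in every MDP. On a tree $C=0$, and we recover the optimality theorem of \citet{huang}.

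\subsection{Approaching the Cram\'er--Rao Bound without Side Information}

We now define $\Gc$. If $n\le K$, it is $\Gp$ with zero side information. If $n>K$, split the batch into folds $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and do the following for each fold.
\begin{enumerate}
\item Compute $\mh$ by \eqref{eq:mh} from \emph{this} fold.
\item From the \emph{other} fold, compute the averages $\bar Y(s,a)$ and $\bar U(s,a)$ of
\[
Y_t=\sum_{h\ge t}r_h\qquad\text{and}\qquad U_t=\sum_{h\ge t}r_h(z_{h+1}-z_t)
\]
over the visits to $(s,a)$. Both averages are zero if there is no visit. Set $\tA=\bar Y-\E_a\bar Y$ and $\tB=\bar U-\E_a\bar U$.
\end{enumerate}
Let $\Pi$ be the projection onto the ball $\{z:\|z\|^2\le 2HL_n(K)\}$. With each trajectory using the functions computed for its own fold, put
\begin{equation}\label{eq:cf}
\Gc=\frac1n\sum_{i=1}^n\sum_{t=0}^T\Big\{(\mh_t^i+g_t^i)r_t^i-\Pi(\mh_t^i)\tA_t^i-\tB_t^i\Big\}.
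\end{equation}
The projection keeps a large trace from amplifying the noise in $\tA$. It acts only on the coefficient of a term with mean zero, so it creates no bias.

\begin{theorem}\label{thm:upper}
The following hold for every MDP and every $n\ge1$.
\begin{enumerate}
\item[(a)] With exact side information, $\E\|\Gp-\nabla J\|^2\le \tr\CR/n+2\psi_n(S)$.
\item[(b)] $\Gc$ is unbiased, and $\E\|\Gc-\nabla J\|^2\le \tr\CR/n+154\,\psi_n(K)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The CR term has coefficient exactly one, and the excess depends on neither $d$ nor any visitation probability.

\subsection{Lower Bounds beyond Cram\'er--Rao}

Our first lower bound extends the single-trajectory optimality of DR-PG from trees to general MDPs.

\begin{theorem}\label{thm:single}
Fix the policy and the state and action sets. Suppose that each of $\cS_1,\dots,\cS_T$ has at least two states, reachable or not. Let $F$ be a function of one trajectory that is unbiased for $\nabla J$ in every MDP on these sets. Then, in every such MDP in which $F$ has finite variance,
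\[
\Cov(F)\succeq\CR+\sum_s\mu(s)\sigma^2(s)C(s).
\]
DR-PG with the exact side information of that MDP attains equality.
\end{theorem}

The proof is in Appendix~\ref{app:single}. Whenever the last sum is nonzero, averaging such an $F$ over trajectories cannot be efficient. The next theorem allows arbitrary functions of the batch and matches both parts of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for all integers $H\ge4$, $k\ge2H^2$ and $n\ge1$, with $d=1$.
\begin{enumerate}
\item[(a)] There are a policy and an MDP $M$, with $S=k$ and $\CR=0$, with the following property. Every estimator that is unbiased in all MDPs on the same state and action sets has variance at least $c\,\psi_n(k)$ in $M$. The estimator may be designed with full knowledge of $M$.
\item[(b)] There are a policy and a finite family of deterministic MDPs on common state and action sets, with $K=k$ and $\CR=0$, such that every estimator has mean squared error at least $c\,\psi_n(k)$ in some member of the family.
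\item[(c)] If $n\ge k$, the plug-in estimator has mean squared error at least $c\,k\,\psi_n(k)$ in some member of that family.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In (c), the plug-in estimator is the exact gradient in the empirical MDP, with value zero at unseen state--action pairs. FPG reduces to it for one-hot features and vanishing regularization.

Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}(b) determine the minimax excess risk. For $H\ge4$, $K\ge2H^2$ and all $n$,
\[
\sup_{\text{sets},\,\pi}\ \inf_{\widehat G}\ \sup_{M}\Big\{\E_M\|\widehat G-\nabla J\|^2-\frac{\tr\CR(M)}n\Big\}\ \asymp\ \psi_n(K),
\]
where the first supremum is over policies and state and action sets with $K$ pairs. Restricting the infimum to unbiased estimators changes it by at most a constant factor.

\subsection{Practical Considerations}

Given the scores and action probabilities at the visited pairs, $\Gc$ takes $O(nHd)$ arithmetic operations and table lookups. The pooled trace needs one forward pass. One backward pass computes $Y_t=r_t+Y_{t+1}$ and $U_t=g_tY_t+U_{t+1}$. The averages $\E_a\bar Y$ and $\E_a\bar U$ involve only visited actions. No model is fitted or simulated. Pooling helps only when trajectories share states, and Lemma~\ref{lem:rewire} requires those states to be Markov.

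\section{A Worked Example}

Consider a corridor with one reachable state per layer. At each step $t<T$ there are two equally likely actions, with scores $\pm1$ and no reward. At step $T$ there is one action, with a Bernoulli$(1/2)$ reward. Here $\nabla J=0$ and $\CR=0$. With exact side information,
\[
\Gdr=\frac1n\sum_i z_T^i\big(r_T^i-\tfrac12\big),
\qquad
\Gp=\Big(\frac1n\sum_i z_T^i\Big)\Big(\frac1n\sum_i\big(r_T^i-\tfrac12\big)\Big).
\]
The variances are $T/(4n)$ and $T/(4n^2)$, so pooling gains a factor of $n$. This agrees with Theorem~\ref{thm:var}, since $\Lambda=1$ and $\pf=\pb=1$ along the corridor.

\section{Conclusion}

Pooling traces makes DR-PG efficient in every finite episodic MDP while keeping it unbiased, and the side information can be learned from the batch at the minimax cost. Three questions remain open here. We do not determine the worst-case excess when $K<2H^2$. We do not identify the smallest unbiased variance in each individual MDP for $n\ge2$. Finally, our sharp bounds are limited to on-policy data and finite state spaces.

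\begin{thebibliography}{99}\small

\bibitem[Barankin(1949)]{barankin}
E.~W. Barankin. Locally best unbiased estimates. \emph{Annals of Mathematical Statistics}, 20, 1949.

\bibitem[Bhattacharyya(1946)]{bhatt}
A.~Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8, 1946.

\bibitem[Cesani et~al.(2026)]{cesani}
L.~Cesani, M.~Papini, and M.~Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

\bibitem[Cheng et~al.(2019)]{cheng}
C.-A. Cheng, X.~Yan, and B.~Boots. Trajectory-wise control variates for variance reduction in policy gradient methods. In \emph{CoRL}, 2019.

\bibitem[Chernozhukov et~al.(2018)]{chern}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, 2018.

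\bibitem[Gr\"unew\"alder and Obermayer(2011)]{grune}
S.~Gr\"unew\"alder and K.~Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. \emph{Machine Learning}, 83, 2011.

\bibitem[Huang and Jiang(2020)]{huang}
J.~Huang and N.~Jiang. From importance sampling to doubly robust policy gradient. In \emph{ICML}, 2020. arXiv:1910.09066.

\bibitem[Jiang and Li(2016)]{jiang}
N.~Jiang and L.~Li. Doubly robust off-policy value evaluation for reinforcement learning. In \emph{ICML}, 2016.

\bibitem[Kallus and Uehara(2020)]{kallus}
N.~Kallus and M.~Uehara. Statistically efficient off-policy policy gradients. In \emph{ICML}, 2020. arXiv:2002.04014.

\bibitem[Katdare et~al.(2024)]{katdare}
P.~Katdare, A.~Joshi, and K.~Driggs-Campbell. Towards provable log density policy gradient. arXiv:2403.01605, 2024.

\bibitem[Li et~al.(2015)]{li}
L.~Li, R.~Munos, and C.~Szepesv\'ari. Toward minimax off-policy value estimation. In \emph{AISTATS}, 2015.

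\bibitem[Morimura et~al.(2010)]{morimura}
T.~Morimura, E.~Uchibe, J.~Yoshimoto, J.~Peters, and K.~Doya. Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. \emph{Neural Computation}, 22, 2010.

\bibitem[Ni et~al.(2022)]{ni}
C.~Ni, R.~Zhang, X.~Ji, X.~Zhang, and M.~Wang. Optimal estimation of off-policy policy gradient via double fitted iteration. arXiv:2202.00076, 2022.

\bibitem[Pan et~al.(2026)]{pan}
H.-R. Pan, F.~Draye, and B.~Sch\"olkopf. ABC: Advantage-based control variates for reinforcement learning with verifiable rewards. arXiv:2609.36058, 2026.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.

\bibitem[van Hasselt et~al.(2021)]{hasselt}
H.~van Hasselt, S.~Madjiheurem, M.~Hessel, D.~Silver, A.~Barreto, and D.~Borsa. Expected eligibility traces. In \emph{AAAI}, 2021.

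\bibitem[Xie et~al.(2019)]{xie}
T.~Xie, Y.~Ma, and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. In \emph{NeurIPS}, 2019. arXiv:1906.03393.

\bibitem[Yin and Wang(2020)]{yin}
M.~Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. In \emph{AISTATS}, 2020. arXiv:2001.10742.

\bibitem[Zhu et~al.(2026)]{zhu}
H.~Zhu, Y.~Ren, C.~Li, S.~Xu, L.~Yang, H.~Liu, and B.~Zhang. GraphHCA: Closed-form hindsight credit assignment for long-horizon LLM agents. arXiv:2609.35084, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

We write the error of $\Gp$ as a martingale running forward in time, and the error of $\mh$ as a martingale running backward. Put $\varepsilon_t=\delta_t+A_t-\tA_t$ and $\xi_t=\eta_t+B_t-\tB_t$. Both are functions of $X_t$ with mean zero given $s_t$, and $\E[\varepsilon_t^2\mid s_t=s]=\widetilde\sigma^2(s)$.

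\begin{lemma}\label{lem:dec}
$\displaystyle\Gp-\nabla J=\frac1n\sum_{i,t}\big(\mh_t^i\varepsilon_t^i+\xi_t^i\big)$.
\end{lemma}

\begin{proof}
Subtract the summand of \eqref{eq:pool} from $\mh_t^i\varepsilon_t^i+\xi_t^i$. Expanding the definitions leaves
\[
(\mh_t^i+g_t^i)V_{t+1}^i+\nabla V_{t+1}^i-\mh_t^iV_t^i-\nabla V_t^i .
\]
For $t<T$, \eqref{eq:mh} gives $\sum_i(\mh_t^i+g_t^i)V_{t+1}^i=\sum_i\mh_{t+1}^iV_{t+1}^i$. For $t=T$, the first two terms vanish. The sum over $i$ and $t$ therefore telescopes to $-n\nabla V(s_0)=-n\nabla J$.
\end{proof}

\paragraph{The forward martingale}
Let $\cF_t$ be generated by all trajectories up to and including the states $s_t^i$. The vectors $\mh_t^i$ are $\cF_t$-measurable. Given $\cF_t$, the steps $X_t^1,\dots,X_t^n$ are independent, and the law of $X_t^i$ depends only on $s_t^i$. Hence the summands in Lemma~\ref{lem:dec} have mean zero and are uncorrelated for distinct $(i,t)$.

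Put $e(s)=\mh(s)-m(s)$ on visited states and $e(s)=0$ elsewhere. The affine case of \eqref{eq:jensen}, applied to each coordinate of $(z-m(s))\one[s_t=s]$, gives
\begin{equation}\label{eq:center}
\E[N(s)e(s)]=0 .
\end{equation}
Write $\mh\varepsilon+\xi=(m\varepsilon+\xi)+e\varepsilon$. The cross term at $s$ is
$\E[N(s)e(s)]\,\E[\varepsilon_t(m_t\varepsilon_t+\xi_t)^\top\mid s_t=s]=0$. Therefore
\[
n^2\Cov(\Gp)=n\sum_t\E\big[(m_t\varepsilon_t+\xi_t)^{\otimes2}\big]+\sum_s\widetilde\sigma^2(s)\,\E\big[N(s)e(s)^{\otimes2}\big].
\]
The sum over $t$ equals $\CR+\Sigma_{\mathrm{side}}$, because $m_t\delta_t+\eta_t$ has mean zero given $(s_t,a_t)$.

For $n=1$ we have $\mh_t=z_t$, so $\E[N(s)e(s)^{\otimes2}]=\mu(s)C(s)$. Since $\Gdr$ averages $n$ independent copies of this case, \eqref{eq:vardr} follows. To prove \eqref{eq:varpool}, it remains to show that $\E[N(s)e(s)^{\otimes2}]=D_n(s)$.

\paragraph{The backward martingale}
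Let $\zeta_h=m_{h-1}+g_{h-1}-m_h$. The Markov property gives $\E[z_{h-1}\mid s_{h-1},a_{h-1},s_h]=m_{h-1}$. So $\zeta_h$ has mean zero and covariance $\Lambda(s_h)$ given $s_h$. By \eqref{eq:mh}, each visited $x\in\cS_h$ satisfies
\[
e(x)=\frac1{N(x)}\sum_{i:\,s_h^i=x}\big(e(s_{h-1}^i)+\zeta_h^i\big).
\]
Unrolling this recursion gives, for $s\in\cS_t$,
\begin{equation}\label{eq:unroll}
\sqrt{N(s)}\,e(s)=\sum_{h=1}^t\sum_{i=1}^n\frac{\sqrt{N(s)}\;\pb(s_h^i|s)}{N(s_h^i)}\,\zeta_h^i .
\end{equation}

Let $\cH_h$ be generated by steps $h,\dots,T$ of all trajectories. The coefficient of $\zeta_h^i$ in \eqref{eq:unroll} is $\cH_h$-measurable, and so is every term with a larger time index. Given $\cH_h$, the vectors $\zeta_h^1,\dots,\zeta_h^n$ are independent, with mean zero and covariances $\Lambda(s_h^i)$. The terms of \eqref{eq:unroll} are thus uncorrelated, and
\[
\E\big[N(s)e(s)^{\otimes2}\big]=\sum_{h=1}^t\sum_{x\in\cS_h}\E\bigg[\frac{N(s)\,\pb(x|s)^2}{N(x)}\bigg]\Lambda(x),
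\]
with $0/0=0$.

We claim that $N(s)\pb(x|s)=N(x)\pf(s|x)$. This is clear for $h=t$. For $h<t$, let $N(y,y')$ count the recorded transitions from $y$ to $y'$. Both sides are the sum, over paths $x=y_h,\dots,y_t=s$ of visited states, of
\[
\prod_{h\le j<t}N(y_j,y_{j+1})\Big/\prod_{h<j<t}N(y_j).
\]
This proves the claim, and hence $\E[N(s)e(s)^{\otimes2}]=D_n(s)$.

\paragraph{The bound on $D_n$}
For a visited $y'\in\cS_j$, the ratio $N(y,y')/N(y')$ has conditional mean $\PP(s_{j-1}=y\mid s_j=y')$ given $\cH_j$. The kernel $\pb$ is the composition of these one-step kernels, and the time-reversed state process is Markov. Conditioning successively on $\cH_{h+1},\dots,\cH_t$ therefore gives
\[
\E[\pb(x|s)]=\PP(N(s)\ge1)\,\PP(s_h=x\mid s_t=s).
\]
For $n=1$ we have $\pf(s|x)\pb(x|s)=\one[s_h=x,s_t=s]$. So the identity $D_1(s)=\mu(s)C(s)$ says that
\[
C(s)=\sum_{h=1}^t\sum_{x\in\cS_h}\PP(s_h=x\mid s_t=s)\Lambda(x).
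\]
The inequality in \eqref{eq:D} now follows from $\pf\le1$ and $\Lambda(x)\succeq0$. \qed

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

Fix an MDP $M$. Let $F^*$ be single-trajectory DR-PG with the exact side information of $M$. This fixed function is unbiased in every MDP. By \eqref{eq:vardr}, its covariance in $M$ is the claimed bound. For $u\in\mathbb R^d$, the function $f=u^\top(F-F^*)$ has mean zero in every MDP. It suffices to show that
\begin{equation}\label{eq:orth}
\E_M\big[f\,u^\top(F^*-\nabla J)\big]=0,
\end{equation}
because then $\Var_M(u^\top F)=\Var_M(u^\top F^*)+\E_Mf^2$.

By Lemma~\ref{lem:dec}, $F^*-\nabla J=\sum_t(z_t\delta_t+\eta_t)$. Thus $u^\top(F^*-\nabla J)$ is almost surely a finite sum of terms $\one_E\,\phi$ of the following kind. The event
\[
E=\{(s_h,a_h)=(x_h,b_h)\text{ for all }h\le t\}
\]
has positive probability in $M$. The function $\phi$ is bounded, depends on $r_t$ alone or on $s_{t+1}$ alone, and has mean zero given $(s_t,a_t)=(x_t,b_t)$. Fix one such term.

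For each $h\le t$ we define two kernels $\Gamma_h^1,\Gamma_h^0$ for the law of $(r_h,s_{h+1})$ given $(s_h,a_h)$. Both agree with $M$ except at $(x_h,b_h)$.
\begin{itemize}
\item For $h<t$, both keep the reward law. The kernel $\Gamma_h^1$ sends $(x_h,b_h)$ to $x_{h+1}$ with probability one, and $\Gamma_h^0$ sends it to a different state of $\cS_{h+1}$.
\item For $h=t$, $\Gamma_t^0$ is the kernel of $M$. The kernel $\Gamma_t^1$ has density $1+\alpha\phi$ with respect to it at $(x_t,b_t)$, for a small $\alpha>0$.
\end{itemize}
Choosing one kernel for each $h\le t$ gives $2^{t+1}$ valid MDPs, and $f$ has mean zero in each.

The trajectory law is linear in the kernel of each layer. So the alternating sum of these $2^{t+1}$ laws is the signed measure with kernels $\Gamma_h^1-\Gamma_h^0$ for $h\le t$ and the kernels of $M$ afterwards. Each difference vanishes away from $(x_h,b_h)$, so this measure is concentrated on $E$. On $E$ its density with respect to $\PP_M$ is
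\[
\alpha\phi\Big/\prod_{h<t}P(x_{h+1}|x_h,b_h).
\]
The integral of $f$ against the signed measure is zero. Hence $\E_M[f\one_E\phi]=0$, and summing over the terms proves \eqref{eq:orth}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the following case of \citet[Theorem 3.5]{pinelis}. If a martingale in $\mathbb R^d$ starts at zero and has at most $H$ increments, each of norm at most one, then its squared norm ever exceeds $y$ with probability at most $2e^{-y/(2H)}$. This applies to $(z_t)$.

Put $v(s)=\E[(\delta_t+A_t)^2\mid s_t=s]=\sigma^2(s)+\E[A_t^2\mid s_t=s]$. For $\lambda\ge0$, put
\[
\tau(\lambda)=\sum_{t=0}^T\E\big[v(s_t)\,(\|z_t\|^2-\lambda)_+\big].
\]

\begin{lemma}\label{lem:tail}
We have $\tau(0)\le H^3$ and $\tau(2HL_n(k))\le H^3k/n$. For every batch size $n'$ and every $\lambda\ge0$,
\begin{equation}\label{eq:Dsum}
\sum_s\sigma^2(s)\tr D_{n'}(s)\le \tfrac14SH^2\lambda+n'\tau(\lambda).
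\end{equation}
\end{lemma}

\begin{proof}
The terms $\delta_h+A_h=r_h+V_{h+1}-V_h$ are martingale differences, and their sum over $h\ge t$ is $Y_t-V_t$. Since $Y_t\in[0,H]$,
\[
\E\Big[\sum_{h\ge t}v(s_h)\ \Big|\ \text{history up to }s_t\Big]=\Var(Y_t\mid s_t)\le H^2/4 .
\]
In particular $\sigma^2(s)\le H^2/4$. Applying the same bound at the first $t$ with $\|z_t\|^2>y$ gives
\[
\sum_t\E\big[v(s_t)\one[\|z_t\|^2>y]\big]\le\frac{H^2}4\,\PP\Big(\max_t\|z_t\|^2>y\Big)\le\frac{H^2}2e^{-y/(2H)} .
\]
Integrating over $y\ge\lambda$ yields $\tau(\lambda)\le H^3e^{-\lambda/(2H)}$.

Now take $\lambda=2HL_n(k)$. If $L_n(k)=\log(e+n/k)$, this bound is at most $H^3k/n$. If $L_n(k)=H$, then $\tau(\lambda)=0$, because $\|z_t\|\le H$.

Finally, \eqref{eq:D} and $\PP(N(s)\ge1)\le\min\{1,n'\mu(s)\}$ give
\[
\tr D_{n'}(s)\le\lambda+n'\mu(s)\,\E\big[(\|z_t\|^2-\lambda)_+\mid s_t=s\big].
\]
Multiply by $\sigma^2(s)\le\min\{H^2/4,v(s)\}$ and sum over $s$ to obtain \eqref{eq:Dsum}.
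\end{proof}

\paragraph{Part (a)}
By \eqref{eq:varpool}, the excess is $n^{-2}\sum_s\sigma^2(s)\tr D_n(s)$. If $n\le S$, take $\lambda=0$ in \eqref{eq:Dsum}. The excess is then at most $H^3/n\le\psi_n(S)$. If $n>S$, take $\lambda=2HL_n(S)$. The excess is then at most $SH^3(L_n(S)/2+1)/n^2\le2\psi_n(S)$, since $L_n(S)\ge1$.

\paragraph{Part (b), small batches}
Given $(s_t,a_t)$, the sequence $(z_{h+1}-z_t)_{t\le h\le T}$ is a martingale starting at $g_t$, and its last term has second moment at most $H$. Also $\|U_t\|\le H\max_h\|z_{h+1}-z_t\|$. Doob's inequality gives
\begin{equation}\label{eq:U}
\E\big[\|U_t\|^2\mid s_t,a_t\big]\le4H^3 .
\end{equation}
Standard PG equals $U_0$. So for $n\le K$, Theorem~\ref{thm:pool} shows that $\Gc$ is unbiased, with mean squared error at most $4H^3/n\le4\psi_n(K)$. From now on let $n>K$, $\lambda=2HL_n(K)$ and $n_j=|I_j|$.

\paragraph{Accuracy of the side information}
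Given $(s_t,a_t)$, the mean of $Y_t$ is $Q_t$. The mean of $U_t$ is $g_tQ_t+\nabla Q_t$, by unbiasedness of standard PG started at step $t+1$.

Let $\mu(s,a)=\mu(s)\pi_\theta(a|s)$, and let $N'\sim\mathrm{Bin}(n',\mu(s,a))$ count the visits to $(s,a)$ in a fold of size $n'$. Given which trajectories make these visits, their continuations are independent and identically distributed. So the mean squared error of $\bar Y(s,a)$, or of $\bar U(s,a)$, is at most the corresponding conditional second moment times
\[
\E\frac1{\max\{1,N'\}}\le\E\frac2{N'+1}\le\frac2{(n'+1)\mu(s,a)}\le\frac4{n\mu(s,a)} .
\]
This includes the event $N'=0$, on which the squared error is the squared norm of the mean. Centering over actions does not increase second moments. Using $|Y_t|\le H$ and \eqref{eq:U}, we get
\begin{equation}\label{eq:side}
\sum_{s,a}\mu(s,a)\,\E(A-\tA)^2\le\frac{4H^2K}n,
\qquad
\sum_{s,a}\mu(s,a)\,\E\|B-\tB\|^2\le\frac{16H^3K}n .
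\end{equation}

\paragraph{An orthogonal decomposition}
Apply Lemma~\ref{lem:dec} to each fold with exact side information, and compare with \eqref{eq:cf}. This gives
\[
n(\Gc-\nabla J)=\Phi_1+\Phi_2+W_1+W_2,
\]
where
\begin{gather*}
\Phi_j=\sum_{i\in I_j}\sum_t(m_t^i\delta_t^i+\eta_t^i),\qquad
W_j=\sum_{i\in I_j}\sum_t(e_t^i\delta_t^i+\Delta_t^i),\\
\Delta=\big(\mh-\Pi(\mh)\big)A+\Pi(\mh)(A-\tA)+(B-\tB).
\end{gather*}
Fix $j$ and condition on the other fold, so that $\tA$ and $\tB$ are fixed. Every summand of $\Phi_j$ and $W_j$ then has mean zero given $\cF_t$. Hence $\Gc$ is unbiased, and $W_j$ is orthogonal to $\Phi_{3-j}$.

We check that $W_j$ is also orthogonal to $\Phi_j$. As in Appendix~\ref{app:var}, only terms with the same $(i,t)$ contribute. The term $\Delta_t^i$ is determined by $\cF_t$ and $a_t^i$, given which $\delta_t^i$ and $\eta_t^i$ have mean zero. The terms $e_t^i\delta_t^i$ contribute zero in total by \eqref{eq:center}. Since $\E\|\Phi_1+\Phi_2\|^2=n\tr\CR$, it follows that
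\begin{equation}\label{eq:pyth}
\E\|\Gc-\nabla J\|^2=\frac{\tr\CR}n+\frac{\E\|W_1+W_2\|^2}{n^2}
\le\frac{\tr\CR}n+\frac2{n^2}\sum_{j=1}^2\E\|W_j\|^2 .
\end{equation}

\paragraph{The remainder}
The same orthogonality relations give
\[
\E\|W_j\|^2=\sum_s\sigma^2(s)\tr D_{n_j}(s)+\sum_{i\in I_j}\sum_t\E\|\Delta_t^i\|^2 .
\]
We have $\|z-\Pi(z)\|^2\le(\|z\|^2-\lambda)_+$, and the right side is convex in $z$. So \eqref{eq:jensen} yields
\[
\sum_{i\in I_j}\sum_t\E\big[\|\mh_t^i-\Pi(\mh_t^i)\|^2(A_t^i)^2\big]\le n_j\tau(\lambda).
\]
For the other two parts of $\Delta$, use $\|\Pi(\mh)\|^2\le\lambda$, the independence of the folds, and \eqref{eq:side}. Together with \eqref{eq:Dsum}, this gives
\[
\E\|W_j\|^2\le\tfrac14SH^2\lambda+n_j\tau(\lambda)+3n_j\Big(\tau(\lambda)+\frac{4\lambda H^2K}n+\frac{16H^3K}n\Big).
\]
Sum over $j$, and use $S\le K$ and $n\tau(\lambda)\le H^3K$. The sum is at most
\[
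\tfrac{25}2\lambda H^2K+52H^3K\le77H^3KL_n(K).
\]
Substituting into \eqref{eq:pyth} proves part (b). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The hard instances direct a small fraction of the trajectories, all with large traces, into a layer that is too wide to be sampled well. Put
\[
\ell=\lfloor H/4\rfloor,\quad R=H-\ell-2,\quad p=\tfrac1{48}\min\{1,k/n\},\quad
j_0=\min\Big\{\ell,\Big\lfloor\log_{24}\frac1{2p}\Big\rfloor\Big\},\quad u=\tfrac12\sqrt{j_0\ell}.
\]
Then $\ell\ge H/8$ and $R\ge H/4$. Also $\log_{24}(1/(2p))=1+\log_{24}\max\{1,n/k\}$, which is at least $1$ and at least $\frac14\log(e+n/k)$. Hence $j_0\ge1$ and $j_0\ge L_n(k)/8$. So, for a universal $c_0>0$,
\begin{equation}\label{eq:scale}
p\,u^2R^2/n\ge c_0\,\psi_n(k).
\end{equation}

\paragraph{The counter}
At steps $0,\dots,\ell-1$ the actions are $\pm1$, with $\pi_\theta(\pm1)\propto e^{\pm\theta}$. The current parameter is $\theta=0$, so the score equals the action. Up to step $\ell$, the state records the time and the sum $z_t$ of the past actions. All later action probabilities are independent of $\theta$.

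We claim that $\PP(z_\ell\ge u)\ge2p$. Split the $\ell$ signs into $j_0$ blocks, each of length at least $\ell/(2j_0)$. The sum $Z$ of a block of length $b$ has $\E Z^2=b$ and $\E Z^4\le3b^2$. By the Paley--Zygmund inequality and symmetry, $\PP(Z\ge\sqrt{b/2})\ge1/24$. If this event occurs in every block, then $z_\ell\ge u$. So $\PP(z_\ell\ge u)\ge24^{-j_0}\ge2p$.

\paragraph{The gate and the rewards}
A \emph{good} chain occupies steps $\ell+2,\dots,T$ and pays one per step, for a total of $R$. A \emph{bad} chain occupies steps $\ell+1,\dots,T$. Chain states have one action, and all rewards outside the good chain are zero.

At step $\ell$, a state with $|z_\ell|\ge u$ has an action \emph{enter}. Its probability is the constant $p/\PP(z_\ell\ge u)\le1/2$, computed at $\theta=0$. Every state at step $\ell$ also has an action \emph{leave}, which takes the remaining probability and leads to the bad chain. Thus a trajectory enters with each sign of $z_\ell$ with probability $p$. Let $\bar u=\E[z_\ell\mid z_\ell\ge u]\ge u$. In all instances below,
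\[
\nabla J=R\;\E\big[z_\ell\,\one[\text{the good chain is reached}]\big].
\]
So far we have used at most $(\ell+1)(\ell+2)+2H\le H^2\le k/2$ state--action pairs. It remains to specify where \emph{enter} leads. In each case we then add unreachable states with one action to make the size exactly $k$.

\paragraph{Part (a)}
Let $q=\lfloor k/4\rfloor\ge k/8$. At step $\ell+1$ add states $(j,\chi)$, for $1\le j\le q$ and $\chi=\pm1$, each with one action. In $M$, \emph{enter} leads to a uniformly random one of these $2q$ states. From there the process moves to the good chain ($\omega=1$) or the bad chain ($\omega=-1$) with equal probability.

We check that $\CR=0$. Deterministic steps have $\delta=\eta=0$. So does \emph{enter}, because all the new states have $V=R/2$ and $\nabla V=0$. At the new states $\eta=0$, and $m=0$ by symmetry.

Fix $j$, and let $y$ be the sign of $z_\ell$. For $|\alpha|,|\beta|<1$, modify $M$ as follows. An entering trajectory moves to $(j,\chi)$ with probability $(1+\alpha y\chi)/(2q)$. From that state, the outcome $\omega$ has probability $(1+\beta\chi\omega)/2$. A trajectory entering with sign $y$ now reaches the good chain with probability $\frac12+\frac{y\alpha\beta}{2q}$. Hence
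\[
\nabla J=p\bar uR\,\alpha\beta/q .
\]
Let $E_j$ be the set of trajectories that visit $(j,1)$ or $(j,-1)$. The likelihood ratio of the batch with respect to $M$ is $\prod_{i\in E_j}(1+\alpha y_i\chi_i)(1+\beta\chi_i\omega_i)$. For an unbiased estimator $F$, comparing the coefficients of $\alpha\beta$ gives
\[
\E_M[FZ_j]=\frac{p\bar uR}q,\qquad\text{where}\quad
Z_j=\Big(\sum_{i\in E_j}y_i\chi_i\Big)\Big(\sum_{i\in E_j}\chi_i\omega_i\Big).
\]
Under $M$ and given $E_1,\dots,E_q$, all the signs $y_i\chi_i$ and $\chi_i\omega_i$ are independent and uniform. So the $Z_j$ have mean zero and are orthogonal, and $\E Z_j^2=\E|E_j|^2$. The count $|E_j|$ is binomial with mean $\nu=2np/q\le1/3$. Thus $\E Z_j^2\le\nu+\nu^2\le4\nu/3$. By Bessel's inequality,
\[
\Var_M(F)\ge q\,\frac{(p\bar uR/q)^2}{4\nu/3}=\frac38\cdot\frac{p\bar u^2R^2}n .
\]
Together with \eqref{eq:scale}, this proves (a).

\paragraph{Part (b)}
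Now let $q=\min\{n,\lfloor k/2\rfloor\}$, so that $1/48\le np/q\le1/12$. At step $\ell+1$ add one state with $q$ equally likely actions. The action \emph{enter} leads to this state if $z_\ell>0$, and to the bad chain otherwise. For $b\in\{0,1\}^q$, let $M_b$ be the MDP in which action $a$ leads to the good chain if $b_a=1$ and to the bad chain if $b_a=0$. Each $M_b$ is deterministic, so $\CR=0$, and
\[
\nabla J=\frac{p\bar uR}q\sum_{a=1}^qb_a .
\]
Draw $b$ uniformly. Each of the $q$ actions is unseen in the batch with probability $(1-p/q)^n\ge11/12$. Given the data, the bits of the unseen actions remain independent and uniform. The average mean squared error of any estimator is at least the expected posterior variance of $\nabla J$, which is at least
\[
\frac{11q}{12}\cdot\frac14\Big(\frac{p\bar uR}q\Big)^2\ge\frac{11}{48^2}\cdot\frac{p\bar u^2R^2}n .
\]
Some $M_b$ has at least the average error, and \eqref{eq:scale} proves (b).

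\paragraph{Part (c)}
Take $b=(1,\dots,1)$. The gradient $\nabla J$ is the sum of $\PP(\text{path})\,z_\ell R$ over all rewarded paths, and each term is positive. Since the MDP is deterministic, the plug-in estimate is the same sum restricted to paths whose state--action pairs have all been seen. It therefore falls short by at least $p\bar uR/q$ for each unseen action at step $\ell+1$. So its bias has magnitude at least $\frac{11}{12}p\bar uR$.

For $n\ge k$ we have $np=k/48$, and the squared bias is at least
\[
\Big(\frac{11}{12}\Big)^2\,\frac k{48}\cdot\frac{p\bar u^2R^2}n .
\]
Together with \eqref{eq:scale}, this proves (c). \qed

\end{document}
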